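\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\frob}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recovering a Low-Rank Matrix from its ReLU:\\ Alternating Minimization and a Sharp Rank Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n$ matrix $M$ of rank $r$ from its entrywise positive part $\ReLU(M)$. This is a matrix completion problem in which the unknown matrix decides which entries are seen. For Gaussian factors, earlier guarantees covered positive semidefinite matrices of rank $O(\log n)$, and gave uniqueness and local convexity but no globally convergent algorithm. We prove two results for Gaussian factors. First, we find the sharp threshold for uniqueness: with high probability, $\ReLU(M)$ determines $M$ if $2\le r\le(1-1/\sqrt2-\eps)n$, and does not if $r=1$ or $r\ge(1-1/\sqrt2+\eps)n$. Second, we give an alternating minimization algorithm, with an explicit initialization, that converges linearly to $M$ for every rank $2\le r\le cn$. Its rate does not depend on $n$ or $r$, and it is stable under noise. The algorithm extends to positive semidefinite matrices, and the threshold extends to ReLUs with a bias.
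\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation}
A nonnegative matrix with many zeros can have high rank and still be the positive part of a low-rank matrix. This observation underlies ReLU matrix decomposition \cite{saul,seraghiti,gillis}, which fits the model $Y=\ReLU(M)$ by alternating between imputing the negative entries and computing a low-rank approximation. The same model describes the activations of a ReLU layer whose weights and inputs are both unknown. It is also a basic example of data that are missing not at random, since an entry is recorded only when it is large \cite{naik,liu}.

The standard theory of matrix completion \cite{candes,jain} assumes that the observed positions are independent of the matrix. Here they are a function of it. Two questions have therefore remained open, even for Gaussian factors. Up to what rank does $\ReLU(M)$ determine $M$? And up to what rank can $M$ be found efficiently?

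\paragraph{Our contributions}
We answer the first question with the sharp constant, and the second up to a constant factor.

About $n^2/2$ entries are observed, and a rank-$r$ matrix has $r(2n-r)$ degrees of freedom. These counts agree at $r=(1-1/\sqrt2)n\approx0.293n$. Theorem~\ref{thm:threshold} shows that uniqueness holds from rank two all the way to this point, so the dependence between the matrix and its mask costs nothing to first order. If a bias leaves only a fraction $p\le1/2$ of the entries visible, the threshold becomes $(1-\sqrt{1-p})n$.

Theorem~\ref{thm:main} gives an end-to-end algorithm for all ranks $2\le r\le cn$. It reaches relative error $\eps$ with $O(\log(1/\eps))$ singular value decompositions. If the observed values are perturbed by a matrix $E$, the limiting error is $O(\sqrt r\norm E)$. Corollary~\ref{cor:psd} gives recovery for ranks $2\le r\le cn$ in the positive semidefinite model of \cite{liu}.

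\paragraph{Techniques}
Once the activation pattern is fixed, the observations are linear in $M$. Both theorems depend on whether this linear map is injective on the tangent space of the rank-$r$ matrices.

For the algorithm we need a dimension-free lower bound on this map. We fit each column by least squares on its active rows, and use linear relations among three Gaussian vectors to show that these fits agree on the inactive rows as well. The matrix Chernoff bound would transfer this estimate to the sample only for $r\lesssim n/\log n$. A Gaussian comparison removes the logarithm. For the initialization we use parity: in $\ReLU(M)=(M+|M|)/2$, only the first term correlates with the activation pattern.

For the threshold we use the fact that injectivity, for almost all factors, is a property of the mask alone. We may thus test the mask with factors unrelated to those that produced it. Block-diagonal factors reduce the question to blocks of size $\log^2n$, on which the mask is nearly independent.

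\begin{table}[t]
\centering
\caption{Guarantees for recovering $M$ from $\ReLU(M)$.}\label{tab:compare}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Matrix & Rank & Guarantee\\\hline
\cite{gillis} & arbitrary & any & convergence to stationarity\\
\cite{liu} & Gaussian, semidefinite & $O(\log n)$ & uniqueness, local strong convexity\\\hline\hline
Theorem~\ref{thm:main} & Gaussian & $2\le r\le cn$ & end-to-end linear convergence\\
Corollary~\ref{cor:psd} & Gaussian, semidefinite & $2\le r\le cn$ & end-to-end linear convergence\\
Theorem~\ref{thm:threshold} & Gaussian & $2\le r\le(1-1/\sqrt2-\eps)n$ & uniqueness, sharp\\\hline
\end{tabular}
\end{table}

\paragraph{Comparison with prior work}
The closest work is that of Liu, Wang, Huang, Qu and Balzano \cite{liu}, which followed the experiments of \cite{naik}. For $M=UU^\top$ of logarithmic rank, they characterize the global minimizers of the least-squares loss and prove geodesic strong convexity near them. Their initialization is supported by experiments only. Gillis, Porcelli and Seraghiti \cite{gillis} prove convergence of an alternating scheme to stationarity, which does not imply recovery. Table~\ref{tab:compare} summarizes the comparison.

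Approximate recovery is known in related models with monotone links, random biases or value-dependent sampling probabilities \cite{ganti,mazumdar,bhattacharya}. Exact recovery of clipped matrices is proved in \cite{teshima} under a hypothesis on how much of the tangent space the clipping loses.

Several of our tools come from elsewhere. The alternation between imputation and low-rank approximation appears in \cite{saul,seraghiti}. We add an initialization and one projection, and our local analysis follows the usual pattern for alternating projections \cite{lewis}. Least squares on a frozen activation pattern is used in \cite{jagatap} for networks with known inputs. Our three-vector argument resembles linearity testing \cite{blr}.

The link between matrix completion and rigidity is developed in \cite{singer,kiraly}. Our passage from local to global uniqueness adapts Connelly's argument \cite{connelly}, with a redundancy hypothesis like that of \cite{jackson}. For independent masks, we combine the symmetry argument used for erasure codes in \cite{kudekar} with a closure argument in the style of \cite{lew}.

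\paragraph{Paper organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:algorithm} gives the algorithm and proves the main theorems, using lemmas that are proved in Appendices~\ref{app:A} and~\ref{app:B}. Section~\ref{sec:discussion} lists what remains open.

\section{Mathematical model}\label{sec:model}

\paragraph{Notation}
We write $\norm\cdot$ for the Euclidean and spectral norms, $\sigma_r$ for the $r$th largest singular value, and $X^+$ for the pseudoinverse. The orthogonal projector onto the column space of $U$ is $P_U$. For a set $I$ of rows, $U_I$ and $x_I$ are the restrictions to $I$. For a set $\Omega$ of entries, called a \emph{mask}, $X_\Omega$ is $X$ with all other entries set to zero. The functions $\ReLU$ and $\sign$ act entrywise.

\paragraph{ReLU matrix model}
Let $U,V\in\R^{n\times r}$ have independent standard Gaussian entries, with rows $u_i^\top$ and $v_j^\top$. Let $\Lambda$ be an unknown deterministic diagonal matrix with diagonal entries in $[1/\kappa,1]$. For a fixed $\tau\ge0$, set
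\begin{equation}\label{eq:model}
M=U\Lambda V^\top,\qquad \theta=\tau\frob\Lambda,\qquad Y=\ReLU(M-\theta\one\one^\top),\qquad \Omega=\{(i,j):Y_{ij}>0\}.
\end{equation}
By rotation and scaling, this covers centered Gaussian rows with any well-conditioned covariances. We take $\tau=0$ everywhere except in Section~\ref{sec:threshold}. We call $M$ \emph{identifiable} if it is the only real matrix $X$ of rank at most $r$ with $\ReLU(X-\theta\one\one^\top)=Y$.

The number $\kappa\ge1$ is fixed. The positive constants $c,C$ may depend on it and may change from line to line. \emph{With high probability} means with probability at least $1-e^{-c\log^2n}$ for all large $n$, uniformly in $r$ and $\Lambda$. Constants in failure probabilities, and the meaning of ``large'', may depend on all fixed parameters. We take union bounds over polynomially many such events without comment.

Let $G\in\R^{n\times r}$ have the unit rows $g_i=\Lambda u_i/\norm{\Lambda u_i}$, and define
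\[
N(v)=\{i:g_i^\top v>0\}.
\]
For $\tau=0$, the observed rows in column $j$ are $N(v_j)$.

We often use the following standard bound \cite[Remark 5.40]{vershynin}. If $\xi_1,\dots,\xi_n$ are independent copies of a vector $\xi\in\R^k$ of sub-Gaussian norm at most $K$, and $t\ge k$, then
\begin{equation}\label{eq:sg}
\Big\|\frac1n\sum_j\xi_j\xi_j^\top-\E\xi\xi^\top\Big\|\le CK^2\Big(\sqrt{\frac tn}+\frac tn\Big)\quad\text{with probability at least }1-2e^{-t}.
\end{equation}
In particular, for $\eps\le1/2$ and $r\le c(\eps)n$, with high probability
\begin{equation}\label{eq:basic}
\begin{gathered}
\norm{U^\top U/n-\I}\le\eps,\qquad \norm{V^\top V/n-\I}\le\eps,\qquad \max_i\norm{u_i}^2\le\eps n,\\
\tfrac1{2\kappa}\sqrt{n/r}\le\sigma_r(G)\le\norm G\le2\kappa\sqrt{n/r}.
\end{gathered}
\end{equation}
For the second line, apply \eqref{eq:sg} to $\sqrt r\,u_i/\norm{u_i}$ and note that $\norm{u_i}/\norm{\Lambda u_i}\in[1,\kappa]$. These bounds imply $\norm U,\norm V\le2\sqrt n$ and $\sigma_r(M)\ge n/(4\kappa)$.

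\paragraph{Rigid masks}
For $L\in\R^{m\times s}$ and $R\in\R^{m'\times s}$, with $s\le m,m'$, let
\[
T(L,R)=\{AR^\top+LB^\top:A\in\R^{m\times s},\ B\in\R^{m'\times s}\}.
\]
If $L$ and $R$ have rank $s$, this is the tangent space of the rank-$s$ matrices at $LR^\top$, and it has dimension $s(m+m'-s)$. A mask in $[m]\times[m']$ is \emph{$s$-rigid} if, for some such pair, no nonzero element of $T(L,R)$ vanishes on the mask. We call the pair a \emph{witness}. Three facts will be useful.
\begin{itemize}
\item[(R1)] If there is one witness, almost every pair is a witness. Indeed, being a witness means that a matrix of polynomials in $(L,R)$ attains the rank $s(m+m'-s)$, which it never exceeds.
\item[(R2)] An $s$-rigid mask is $s'$-rigid for $s'\le s$, since dropping columns of $L$ and $R$ shrinks $T(L,R)$.
\item[(R3)] Appending a row or column with at least $s$ observed entries preserves $s$-rigidity.
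\end{itemize}
To prove (R3), take a generic pair and suppose that $\Delta=AR^\top+LB^\top$ vanishes on the mask with one row appended. Then $\Delta$ vanishes on all the old rows. As $L$ has rank $s$ on those rows, the columns of $B$ lie in the column space of $R$, and so $\Delta=A'R^\top$. Any $s$ rows of $R$ are independent, so the new row of $\Delta$ vanishes too.

\section{Algorithm and Analysis}\label{sec:algorithm}

Algorithm~\ref{algo:main} receives $\Omega$ and $\widetilde Y=Y+E$, where the noise $E$ is supported on $\Omega$. It alternates between the nearest matrix that agrees with the observations and the nearest matrix of rank $r$. Between these steps it projects onto a spectral-norm ball around the initial estimate. This projection is computed by clipping the singular values of $Z^t-X^0$.

\begin{algorithm}[t]
\caption{Recovering $M$ from its ReLU via alternating minimization}\label{algo:main}
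\begin{algorithmic}[1]
\Require $\Omega,\widetilde Y,r,\delta,t_{\max}$
\State $S_{ij}\gets1$ on $\Omega$ and $-1$ elsewhere; \quad $H\gets\I-\one\one^\top/n$
\State $\widehat P\gets$ projector onto the top $r$ left singular vectors of $\widetilde YHS^\top$
\State $X^0\gets2\widehat PH\widetilde Y$; \quad $\mathcal B\gets\{Z:\norm{Z-X^0}\le\delta\,\sigma_r(X^0)\}$
\For{$t=0,\dots,t_{\max}-1$}
\State $Z^t_{ij}\gets\widetilde Y_{ij}$ on $\Omega$ and $\min(X^t_{ij},0)$ elsewhere
\State $W^t\gets\arg\min_{W\in\mathcal B}\frob{W-Z^t}$
\State $X^{t+1}\gets\arg\min_{\operatorname{rank}X\le r}\frob{X-W^t}$
\EndFor
\Ensure $X^{t_{\max}}$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic guarantees}

\begin{thm}\label{thm:main}
There are $c,C,\delta>0$ and $\rho_0\in(0,1)$, depending only on $\kappa$, with the following property. Let $\tau=0$ and $2\le r\le cn$. With high probability, for every $E$ supported on $\Omega$ with $\norm E\le cn$, the iterates of Algorithm~\ref{algo:main} satisfy
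\[
\frob{X^t-M}\le\rho_0^{\,t}\frob M+C\sqrt r\,\norm E\qquad\text{for all }t\ge0.
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:tangent} in Appendix~\ref{app:A} gives $\alpha\in(0,1]$, depending only on $\kappa$, such that
\begin{equation}\label{eq:tangent}
\frob{\Delta_\Omega}\ge\alpha\frob\Delta\qquad\text{for all }\Delta\in T(U,V).
\end{equation}
Put $\delta=\alpha^2/100$ and $\sigma=\sigma_r(M)$. For small enough $c$, Lemma~\ref{lem:init} below gives $\norm{X^0-M}+\norm E\le\delta\sigma/2$. The radius of $\mathcal B$ then lies between $\delta\sigma/2$ and $3\delta\sigma/2$. Hence $M+E\in\mathcal B$, and $\norm{W-M}\le2\delta\sigma$ for every $W\in\mathcal B$. By Weyl's inequality, for all $t\ge0$,
\[
\norm{W^t-X^{t+1}}\le2\delta\sigma,\qquad \norm{X^t-M}\le4\delta\sigma,\qquad \sigma_r(X^t)\ge(1-2\delta)\sigma.
\]

\emph{Imputation contracts the error.} Let $\Delta=X^t-M$. Its component orthogonal to $T(U,V)$ is
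\[
(\I-P_U)X^t(\I-P_V)=(\I-P_U)\,\Delta\,(X^t)^+\Delta\,(\I-P_V),
\]
which has Frobenius norm at most $5\delta\frob\Delta$. So \eqref{eq:tangent} gives $\frob{\Delta_\Omega}\ge(\alpha-10\delta)\frob\Delta\ge0.9\alpha\frob\Delta$.

On $\Omega$ we have $Z^t=M+E$. Off $\Omega$ we have $M_{ij}\le0$, and so $|Z^t_{ij}-M_{ij}|\le|\Delta_{ij}|$. Projection onto the convex set $\mathcal B$ does not increase the distance to $M+E$. Therefore
\begin{equation}\label{eq:impute}
\frob{W^t-M-E}\le\frob{\Delta_{\Omega^c}}\le(1-0.4\alpha^2)\frob\Delta.
\end{equation}

\emph{Truncation loses little.} Let $\Delta'=X^{t+1}-M$ and $F=W^t-X^{t+1}$. Let $P$ and $Q$ project onto the column and row spaces of $X^{t+1}$. Then $F=(\I-P)F(\I-Q)$, and
\[
(\I-P)M(\I-Q)=(\I-P)\,\Delta'M^+\Delta'\,(\I-Q)
\]
has nuclear norm at most $\frob{\Delta'}^2/\sigma$. It follows that $|\ip F{\Delta'}|=|\ip FM|\le2\delta\frob{\Delta'}^2$. Since $\Delta'$ has rank at most $2r$,
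\begin{align*}
\frob{\Delta'}^2&=\ip{W^t-M-E}{\Delta'}+\ip E{\Delta'}-\ip F{\Delta'}\\
&\le\big(\frob{W^t-M-E}+\sqrt{2r}\norm E\big)\frob{\Delta'}+2\delta\frob{\Delta'}^2.
\end{align*}
Together with \eqref{eq:impute}, this gives
\[
\frob{X^{t+1}-M}\le(1-\alpha^2/3)\frob{X^t-M}+2\sqrt r\norm E.
\]
Finally, $\frob{X^0-M}\le\sqrt{2r}\,\delta\sigma/2\le\frob M$. Iterating proves the theorem with $\rho_0=1-\alpha^2/3$.
\end{proof}

For independent Gaussian noise of variance $\nu^2$ on the observed entries, $\norm E=O(\nu\sqrt n)$. The limiting squared error is then $O(\nu^2nr)$, or $O(\nu^2)$ per degree of freedom.

\begin{corollary}\label{cor:psd}
Let $M=U\Lambda U^\top$ with $2\le r\le cn$. With high probability, for every $\eps\in(0,1/2)$, one can compute $M$ from $\ReLU(M)$ to relative Frobenius error $\eps$ with $O(\log(1/\eps))$ singular value decompositions and matrix products.
\end{corollary}

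\begin{proof}
Let $I,J,K$ be disjoint sets of $\lfloor n/3\rfloor$ indices. Each of the blocks $M_{IJ}$, $M_{KJ}$ and $M_{KI}$ follows model \eqref{eq:model}, so Theorem~\ref{thm:main} approximates it by matrices of rank $r$. Moreover,
\[
M_{II}=M_{IJ}\,M_{KJ}^+\,M_{KI}.
\]
The nonzero singular values of these blocks are of order $n$. For matrices of equal rank, $\frob{A^+-B^+}\le C\norm{A^+}\norm{B^+}\frob{A-B}$ \cite{stewart}. Substituting the approximations therefore increases the relative error by only a constant factor. To cover all entries, split $[n]$ into seven nearly equal parts and let $I$ contain each pair of parts in turn.
\end{proof}

\subsection{Techniques for initialization}

The even part $|M|/2$ of $Y$ is not small in spectral norm. Lines 1--3 of the algorithm remove it by centering and then correlating with $S=\sign(M)$.

\begin{lem}\label{lem:init}
Let $0<\eps\le1/2$ and $r\le c(\eps)n$. With high probability, $\norm{X^0-M}\le C\eps n$ whenever $\norm E\le\eps n$. Here $C$ depends only on $\kappa$.
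\end{lem}

\begin{proof}
Condition on a matrix $U$ satisfying \eqref{eq:basic}. For a standard Gaussian $v\in\R^r$, let $y=\ReLU(U\Lambda v)$ and $s=\sign(Gv)$, and define
\[
\xi=\Big(\frac{y-\E y}{\sqrt n},\ \sqrt{\frac rn}\,s,\ v,\ 1\Big).
\]
We claim that $\xi$ has sub-Gaussian norm at most $C$. The first block is a centered $2$-Lipschitz function of $v$, so Gaussian concentration applies. For the second block we use the Gaussian H\"older inequality \cite[Theorem 1]{chen}: if jointly Gaussian standard variables $z_i$ have covariance matrix at most $q\I$, then $\E\prod_if_i(z_i)\le\prod_i(\E f_i(z_i)^q)^{1/q}$ for all nonnegative $f_i$. With $q=\norm G^2\le Cn/r$, this gives
\[
\E e^{a^\top s}\le\prod_i\cosh(qa_i)^{1/q}\le e^{q\norm a^2/2},
\]
which proves the claim.

Also $\norm\xi^2\le C(\norm v^2+r)$. So Lemma~\ref{lem:cov} in Appendix~\ref{app:A} applies to the copies of $\xi$ given by $v_1,\dots,v_n$. Their empirical second moment is within $\eps$ of its expectation. The last coordinate shows that their empirical mean is within $\eps$ of $\E\xi$. Hence the centered empirical covariance of the first three blocks is within $2\eps$ of the true covariance.

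The vector $|U\Lambda v|$ is even in $v$, while $s$ and $v$ are odd. Therefore
\[
\E\,ys^\top=\tfrac12U\Lambda\,\E\,vs^\top=\frac{U\Lambda G^\top}{\sqrt{2\pi}},\qquad \E\,yv^\top=\tfrac12U\Lambda.
\]
Reading off the blocks of the empirical covariance, we obtain
\begin{gather}
\Big\|YHS^\top-\frac{n}{\sqrt{2\pi}}U\Lambda G^\top\Big\|\le\frac{2\eps n^2}{\sqrt r},\qquad \norm{SH}\le\frac{Cn}{\sqrt r},\label{eq:init1}\\
\norm{YHV-\tfrac n2U\Lambda}\le2\eps n^{3/2},\qquad \norm{YH}\le Cn.\label{eq:init2}
\end{gather}
The matrix $nU\Lambda G^\top$ has the same column space as $U$, and its $r$th singular value is at least $cn^2/\sqrt r$. Also $\norm{EHS^\top}\le C\eps n^2/\sqrt r$. By \eqref{eq:init1} and Wedin's theorem \cite{stewart}, $\norm{\widehat P-P_U}\le C\eps$, and thus $\norm{\widehat P-UU^\top/n}\le C\eps$.

Exchanging the roles of $U$ and $V$ in \eqref{eq:init2} gives $\norm{U^\top HY-\frac n2\Lambda V^\top}\le2\eps n^{3/2}$ and $\norm{HY}\le Cn$. Each term on the right of
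\[
X^0-M=2\widehat PHE+2\Big(\widehat P-\frac{UU^\top}n\Big)HY+\frac{2U}n\Big(U^\top HY-\frac n2\Lambda V^\top\Big)
\]
now has norm at most $C\eps n$.
\end{proof}

\subsection{Sample complexity and the sharp threshold}\label{sec:threshold}

We now allow a bias. Let $p\in(0,1/2]$ be the probability that a standard Gaussian exceeds $\tau$, and let
\[
\rho_*=1-\sqrt{1-p}.
\]
At $r=\rho_*n$, the number $r(2n-r)$ of degrees of freedom equals $pn^2$. The next theorem says that $1+o(1)$ observations per degree of freedom are enough.

\begin{thm}\label{thm:threshold}
Fix $\kappa\ge1$, $\tau\ge0$ and $\eps>0$. Let $r_0=2$ if $\tau=0$, and $r_0=\log^{20}n$ if $\tau>0$.
\begin{itemize}
\item[(a)] If $r_0\le r\le(\rho_*-\eps)n$, then with high probability $M$ is identifiable.
\item[(b)] If $(\rho_*+\eps)n\le r\le n$, or if $r=1$ and $\tau=0$, then with high probability infinitely many matrices of rank $r$ produce $Y$.
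\end{itemize}
\end{thm}

\begin{proof}
We first count the observations. Suppose that $r\ge\log^{20}n$. By Bernstein's inequality, with high probability all the norms $\norm{\Lambda u_i}$ and $\norm{\Lambda v_j}$ are $(1+o(1))\frob\Lambda$. Given $u_i$, the entries in row $i$ are independent, and likewise for columns. So with high probability
\begin{equation}\label{eq:degree}
\text{every row and column contains $(p+o(1))n$ entries of $\Omega$.}
\end{equation}

There are finitely many masks, and $(U\Lambda,V)$ has a density. Thus, if a property holds for each fixed mask and almost all factors, it holds almost surely for $\Omega$ and $(U\Lambda,V)$, in spite of their dependence. We use this in both parts.

\emph{Part (a).} By Lemma~\ref{lem:global} in Appendix~\ref{app:B}, it suffices to show that $\Omega$ is $r$-rigid and stays so when any one row is deleted. If $\tau=0$ and $2\le r<\log^{20}n$, this follows from Lemma~\ref{lem:tangent}. Assume from now on that $r\ge\log^{20}n$, and put
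\[
\rho=\rho_*-\eps/2,\qquad b=\lceil\log^2n\rceil,\qquad s=\lceil\rho b\rceil.
\]

Fix a $b\times b$ block with row set $I$, and let $Z$ be this block of $M/\frob\Lambda$. Given $U$, the columns of $Z$ are independent centered Gaussians with covariance $\Sigma=U_I\Lambda^2U_I^\top/\frob\Lambda^2$. By Bernstein's inequality, all entries of $\Sigma-\I$ are at most $b^{-4}$ in absolute value, except with probability $2b^2e^{-cr/b^8}$. In that case $\norm{\Sigma-\I}\le b^{-3}$. The density of $Z$ with respect to a standard Gaussian block is then
\[
(\det\Sigma)^{-b/2}\exp\big(\tfrac12\ip Z{(\I-\Sigma^{-1})Z}\big)\le\exp\big(Cb^{-3}(b^2+\frob Z^2)\big).
\]
This is at most $2$ when $\frob Z^2\le4b^2$, which fails with probability at most $e^{-cb^2}$.

Thresholding a standard Gaussian block at $\tau$ gives an independent mask of density $p$. By Lemma~\ref{lem:iid}, that mask is $s$-rigid except with probability $e^{-cb}$. Hence each fixed block of $\Omega$ is $s$-rigid with high probability.

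Now take all $n$ rows, or all but a given one. Choose $q=\lfloor(n-1)/b\rfloor$ disjoint groups of $b$ of these rows, and $q$ disjoint groups of $b$ columns. With high probability all $q^2$ resulting blocks are $s$-rigid, and by (R1) they have a common witness $(L_0,R_0)$. Every block of a matrix in $T(\I_q\otimes L_0,\I_q\otimes R_0)$ belongs to $T(L_0,R_0)$. The union of the blocks is therefore $qs$-rigid. Since $qs\ge\rho(n-b)\ge r$, it is $r$-rigid by (R2).

At most $b$ rows and $b$ columns remain. Since $\rho_*<p$, \eqref{eq:degree} and (R3) allow us to append them all. This proves (a).

\emph{Part (b).} If $r\ge(\rho_*+\eps)n$, then \eqref{eq:degree} gives $|\Omega|<r(2n-r)$. Consider the map $X\mapsto X_\Omega$ on the manifold of rank-$r$ matrices. Almost surely its differential attains its maximal rank at $M$, and so has constant rank near $M$. That rank is less than the dimension of the manifold. Hence the level set through $M$ contains a curve. Off $\Omega$ the inequalities $M_{ij}<\theta$ are almost surely strict, so all points of the curve near $M$ produce $Y$.

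If $r=1$ and $\tau=0$, write $M=uv^\top$. For any $t>0$, multiply the positive entries of $u$ by $t$ and divide the positive entries of $v$ by $t$. This preserves $\ReLU(M)$. It gives infinitely many matrices as soon as $u$ and $v$ have entries of both signs.
\end{proof}

\section{Discussion}\label{sec:discussion}

For Gaussian factors, the positive entries determine the matrix up to the limit set by counting parameters, and alternating minimization recovers it up to a constant fraction of that limit. The constant $c$ in Theorem~\ref{thm:main} is small, and we do not know whether an efficient algorithm reaches $1-1/\sqrt2$. Our convergence proof uses the projection onto $\mathcal B$, assumes that the noise does not change the mask, and treats only zero bias. Removing these restrictions, and allowing non-Gaussian factors, are natural next steps.

\appendix

\section{Key lemmas for the algorithm}\label{app:A}

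The first lemma extends \eqref{eq:sg} to vectors that have small norm but dimension comparable to $n$.

\begin{lem}\label{lem:cov}
For all $K,\eps>0$ there is $\gamma>0$ with the following property. Let $\xi$ have dimension at most $4n$, sub-Gaussian norm at most $K$, and $\E\norm\xi^2\le\gamma n$. Let $\Xi$ have $n$ independent copies of $\xi$ as its columns. Then $\norm{\Xi\Xi^\top/n-\E\xi\xi^\top}\le\eps$ with probability at least $1-Ce^{-cn}-n\,\PP(\norm\xi^2>\gamma n)$.
\end{lem}

\begin{proof}
In this proof $C$ depends only on $K$. We discard the event that some column has squared norm above $\gamma n$. By \eqref{eq:sg}, we may also discard the event that $\norm\Xi>C\sqrt n$.

Let $F$ be the span of the eigenvectors of $\E\xi\xi^\top$ with eigenvalue above $\sqrt\gamma$. Then $\dim F\le\sqrt\gamma\,n$, and \eqref{eq:sg} bounds the error on $F$ by $C\gamma^{1/4}$. Let $\Psi$ be the projection of $\Xi$ onto $F^\perp$. The remaining blocks of the error have norm at most $\sqrt\gamma+C\norm\Psi/\sqrt n$. It therefore suffices to show that $\norm\Psi^2\le C\gamma^{1/8}n$.

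For $J\subset[n]$, let $\Psi^J$ be $\Psi$ with the columns outside $J$ set to zero. The diagonal entries of $\Psi^\top\Psi$ are at most $\gamma n$. Its off-diagonal part is four times the average of $(\Psi^J)^\top\Psi^{J^c}$ over all $J$.

Fix $J$, and condition on a value of $\Psi^{J^c}$ with $\frob{\Psi^{J^c}}^2\le\gamma n^2$. Let $P$ project onto its left singular vectors with singular value above $\gamma^{1/4}\sqrt n$. There are at most $\sqrt\gamma\,n$ of these, and they lie in $F^\perp$. The columns in $J$ are independent of $P$. Completing them to $n$ independent copies and using \eqref{eq:sg}, we get $\norm{P\Psi^J}^2\le C\gamma^{1/4}n$, except with probability $2e^{-\sqrt\gamma n}$. When this holds,
\[
\norm{(\Psi^J)^\top\Psi^{J^c}}\le\norm{P\Psi^J}\norm\Xi+\norm\Xi\,\gamma^{1/4}\sqrt n\le C\gamma^{1/8}n.
\]
By Markov's inequality, the fraction of sets $J$ for which this fails is at most $\gamma$, except with exponentially small probability. For those sets we use the bound $\norm\Xi^2\le Cn$. Averaging over $J$ finishes the proof.
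\end{proof}

The next lemma is the main estimate behind Theorem~\ref{thm:main}.

\begin{lem}\label{lem:tangent}
There are $\alpha,c>0$, depending only on $\kappa$, such that \eqref{eq:tangent} holds with high probability when $\tau=0$ and $2\le r\le cn$. The same is true if one row of $U$, and the corresponding row of $\Omega$, is deleted.
\end{lem}

\begin{proof}
The proof is the same for $n$ and $n-1$ rows. For a matrix $A$ of the same size as $U$ with $U^\top A=0$, define
\[
e(v)=\min_{b\in\R^r}\norm{(Av-Ub)_{N(v)}},
\]
and let $b(v)$ be a minimizer. None of the exceptional events below depends on $A$.

\emph{Step 1: with high probability over $U$, $\E_ve(v)^2\ge c_1\frob A^2$ for all such $A$.} Here $v$ is standard Gaussian and $c_1$ depends only on $\kappa$.

Let $w,z$ be independent standard Gaussians, and let $y=(w+z)/\sqrt2$. The sets
\[
I_+=N(w)\cap N(z),\qquad I_-=N(-w)\cap N(y)
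\]
are both contained in $N(y)\cap N(z)$. Call $(w,z)$ \emph{good} if $\sigma_r(U_{I_+})$ and $\sigma_r(U_{I_-})$ are at least $c_2\sqrt n$, for a small constant $c_2$. We first show that most pairs are good.

Let $z_\perp$ be the component of $z$ orthogonal to $w$. Since $r\ge2$, with probability at least $0.97$ we have $\norm{z_\perp}\ge c\sqrt r$ and $\norm z,\norm y\le10\sqrt r$. Then the angles from $w$ to $z$ and from $w$ to $y$ have sine at least $c$. Applying $\Lambda$ reduces these sines by at most a factor $\kappa^2$.

For such a pair, each of $I_\pm$ selects the $u_i$ in a wedge $\mathcal W$ of opening angle at least $c$. The wedge is the product of a planar sector and $\R^{r-2}$, so $\E[uu^\top1_{\mathcal W}(u)]\succeq c\I$. By \eqref{eq:sg}, the pair is good except with probability $e^{-cn}$ over $U$. Fubini's theorem and Markov's inequality now show that, with high probability over $U$, the good pairs have probability at least $0.96$.

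Fix a good pair and put $\beta=\sqrt2\,b(y)-b(z)$. As $w=\sqrt2\,y-z$, we have $\norm{(Aw-U\beta)_{I_\pm}}\le\sqrt2\,e(y)+e(z)$. Comparing with the fit for $w$ on $I_+$, and with the fit for $-w$ on $I_-$, gives
\begin{align*}
c_2\sqrt n\,\norm{b(w)-\beta}&\le e(w)+\sqrt2\,e(y)+e(z),\\
c_2\sqrt n\,\norm{b(-w)+\beta}&\le e(-w)+\sqrt2\,e(y)+e(z).
\end{align*}
Almost surely $N(w)$ and $N(-w)$ cover all rows. Using $U^\top A=0$ and $\norm U\le2\sqrt n$, we conclude that
\[
\norm{Aw}\le\norm{Aw-U\beta}\le C\big(e(w)+e(-w)+e(y)+e(z)\big).
\]
Since $\E\norm{Aw}^4\le3\frob A^4$, the Cauchy--Schwarz inequality gives
\[
\E\big[\norm{Aw}^21_{\rm good}\big]\ge(1-\sqrt{0.12})\frob A^2.
\]
Each of $w,-w,y,z$ is standard Gaussian, so Step 1 follows.

\emph{Step 2: with high probability, $\frac1n\sum_je(v_j)^2\ge\frac{c_1}2\frob A^2$ for all such $A$.}

Let $\eps$ be a small constant and $r\le c(\eps)n$. In this step $C$ does not depend on $\eps$. Call $v$ \emph{typical} if $\norm{\frac2nU_{N(v)}^\top U_{N(v)}-\I}\le\eps$. A Gaussian vector restricted to a half-space through the origin has second moment $\I/2$. So by \eqref{eq:sg}, Fubini and Markov, we may condition on a matrix $U$ for which a Gaussian $v$ is typical except with probability $e^{-cn}$. Then all $v_j$ are typical with high probability.

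Write $x=Av$ and $D=\diag(\sign(Gv))$. Since $U^\top x=0$, we have $U_{N(v)}^\top x_{N(v)}=\frac12U^\top Dx$. For typical $v$, the least-squares formula reads
\[
e(v)^2=\norm{x_{N(v)}}^2-\tfrac14x^\top DU\big(U_{N(v)}^\top U_{N(v)}\big)^{-1}U^\top Dx.
\]
Let $\Gamma$ be $UU^\top/n$ with its diagonal set to zero. Define
\begin{equation}\label{eq:Phi}
s_i(v)=\max\{-1,\min\{1,g_i^\top v/\eps^2\}\},\qquad \widetilde D=\diag(s(v)),\qquad \Phi(v)=(\widetilde D\Gamma\widetilde D)\otimes vv^\top.
\end{equation}
We let $\Phi(v)$ act on matrices, so that $\ip A{\Phi(v)A}=x^\top\widetilde D\Gamma\widetilde Dx$. Put
\[
Q_v(A)=\norm{x_{N(v)}}^2-\tfrac12\ip A{\Phi(v)A}.
\]
By \eqref{eq:basic}, for typical $v$,
\begin{equation}\label{eq:smooth}
|e(v)^2-Q_v(A)|\le C\eps\norm x^2+C\norm x\norm{(D-\widetilde D)x}\le C\eps\norm x^2+C\eps^{-1}\norm{(D-\widetilde D)x}^2.
\end{equation}

If $a_i^\top$ are the rows of $A$, then $\norm{(D-\widetilde D)x}^2\le\sum_i(a_i^\top v)^21\{|g_i^\top v|<\eps^2\}$. The expectation of this sum is at most $\eps^2\frob A^2$. By \eqref{eq:sg}, applied once for each $i$, its average over the $v_j$ is at most $2\eps^2\frob A^2$. For atypical $v$, the left side of \eqref{eq:smooth} is at most $C\norm x^2$, so these $v$ contribute $o(1)\frob A^2$ to its expectation. Thus $e(v)^2$ and $Q_v(A)$ differ by at most $C\eps\frob A^2$, both in expectation and on average over the $v_j$.

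The first term of $Q_v(A)$ is $\sum_i(a_i^\top v)^21\{g_i^\top v>0\}$. Again by \eqref{eq:sg} for each $i$, its average is within $\eps\frob A^2$ of its expectation. Lemma~\ref{lem:Phi} below handles the second term. Altogether,
\[
\frac1n\sum_je(v_j)^2\ge\E_ve(v)^2-C\eps\frob A^2.
\]
Choosing $\eps$ with $C\eps\le c_1/2$ completes Step 2.

\emph{Step 3: conclusion.} Write $\Delta\in T(U,V)$ as $AV^\top+UB^\top$ with $U^\top A=0$. Column $j$ of $\Delta_\Omega$ has norm at least $e(v_j)$. By Step 2,
\[
\frob{AV^\top}\le2\sqrt n\frob A\le C\frob{\Delta_\Omega}.
\]
Every $v_j$ is typical, so $\sigma_r(U_{N(v_j)})\ge\sqrt n/2$. Hence
\[
\frob{UB^\top}\le4\frob{(UB^\top)_\Omega}\le4\big(\frob{\Delta_\Omega}+\frob{AV^\top}\big).
\]
Adding these bounds gives $\frob\Delta\le C\frob{\Delta_\Omega}$.
\end{proof}

It remains to control $\Phi$ without losing a logarithm. We use two known results about symmetric random matrices of dimension $d$.

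\emph{Comparison for the smallest eigenvalue} \cite{troppcomp}. Let $W_1,\dots,W_n$ be independent copies of a positive semidefinite random matrix $W$ with two finite moments. Let $Z$ be a symmetric Gaussian matrix with $\E Z=n\E W$ and $\Var\ip\Theta Z=n\E\ip\Theta W^2$ for all symmetric $\Theta$. Put $\sigma_*^2=n\max_{\norm a=1}\E(a^\top Wa)^2$. Then, for $t\ge0$,
\begin{equation}\label{eq:tropp}
\PP\Big(\lambda_{\min}\Big(\sum_jW_j\Big)\le\E\lambda_{\min}(Z)-t\Big)\le2d\,e^{-t^2/(2\sigma_*^2)}.
\end{equation}

\emph{Norms of Gaussian matrices.} For a centered symmetric Gaussian matrix $Z$, let $\sigma^2=\norm{\E Z^2}$ and $\omega^2=\max_{\frob\Theta=1}\Var\ip\Theta Z$. Then
\begin{equation}\label{eq:gauss}
\E\norm Z\le\sigma\sqrt{2\log(2d)},\qquad \E\norm Z\le2\sigma+C\sqrt{\sigma\omega}\,(\log d)^{3/4}.
\end{equation}
The first bound is the matrix Khintchine inequality \cite{troppintro}. The second is due to Bandeira, Boedihardjo and van Handel \cite{bbvh}.

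\begin{lem}\label{lem:Phi}
Fix $\eps\in(0,1/2]$, define $\Phi$ by \eqref{eq:Phi}, and let $r\le c(\eps)n$. With high probability,
\[
\frac1n\sum_j\Phi(v_j)\preceq\E_v\Phi(v)+\eps\I.
\]
\end{lem}

\begin{proof}
Condition on a matrix $U$ satisfying \eqref{eq:basic}. Then $\norm\Gamma\le4$, so $\pm\Phi(v)\preceq4\I\otimes vv^\top$. The matrix
\[
W=\big(4\I\otimes vv^\top-\Phi(v)\big)+\big(4\I+\E\Phi\big)
\]
is therefore positive semidefinite. It has $\E W=8\I$ and $\sigma_*^2\le Cn$. Its Gaussian model in \eqref{eq:tropp} is
\[
Z=8n\I+\sqrt n\,(4Z_1-Z_2+8\zeta\I).
\]
Here $(Z_1,Z_2)$ is centered Gaussian with the covariance of $(\I\otimes vv^\top,\Phi(v))$, and $\zeta$ is an independent standard Gaussian scalar. The matrix $Z_1$ is the identity tensored with an $r\times r$ Gaussian orthogonal ensemble, so $\E\norm{Z_1}\le C\sqrt r$. We claim that
\begin{equation}\label{eq:Z2}
\E\norm{Z_2}\le C\sqrt r+o(\sqrt n),
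\end{equation}
where $C$ is absolute.

Assume this for now. For small $r/n$, \eqref{eq:tropp} then gives $\frac1n\sum_jW_j\succeq(8-\eps/2)\I$ with high probability. Rearranging,
\[
\frac1n\sum_j\Phi(v_j)\preceq\E\Phi+4\I\otimes(V^\top V/n-\I)+\tfrac\eps2\I,
\]
and \eqref{eq:sg} finishes the proof.

We turn to \eqref{eq:Z2}. For $Z_2$ we have $\sigma^2\le\norm{\E\Phi^2}\le16(r+2)$. If $r\le n/\log^2n$, the first bound in \eqref{eq:gauss} is enough. Suppose that $r>n/\log^2n$. By the second bound, it suffices to show that $\omega^2\le(\log n)^{O(1)}$.

In this range the map $v\mapsto s(v)$ is $\ell$-Lipschitz with $\ell=\norm G/\eps^2=O(\log n)$. Also $\E s=0$ and $\norm s^2\le n$. The Gaussian Poincar\'e inequality gives $\E ss^\top\preceq\ell^2\I$. Using it once more, for every fixed symmetric $B$,
\begin{equation}\label{eq:quad}
\Var(s^\top Bs)\le4\ell^2\,\E\norm{Bs}^2\le4\ell^4\frob B^2,\qquad (\E\,s^\top Bs)^2\le n\ell^4\frob B^2.
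\end{equation}
By Bernstein's inequality, with high probability all entries of $\Gamma$ are at most $(\log n)/\sqrt n$ in absolute value. So for $\frob\Theta=1$ we can write
\[
\ip\Theta{\Phi(v)}=\frac{\log n}{\sqrt n}\sum_{i,l}s_is_l\,v^\top K_{il}v,
\]
where the $K_{il}=K_{li}$ are symmetric $r\times r$ matrices with $\sum_{i,l}\frob{K_{il}}^2\le1$. It remains to show that the sum has variance $O(n\ell^4)$.

Decompose $K_{il}=B_{il}\I/\sqrt r+K^\circ_{il}$ with $K^\circ_{il}$ traceless, so that $\frob B^2+\sum_{i,l}\frob{K^\circ_{il}}^2\le1$. Below we bound factors $\norm v^2$ by $4r$. The complementary event has probability $e^{-cr}$, and all integrands are bounded by polynomials in $n$ and $\norm v$, so it contributes $o(1)$.

The trace part of the sum is $F_1=r^{-1/2}\norm v^2\,s^\top Bs$. Split $s^\top Bs$ into its mean and its fluctuation. Since $\Var\norm v^2=2r$, \eqref{eq:quad} gives
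\[
\Var F_1\le4(\E\,s^\top Bs)^2+32r\Var(s^\top Bs)+o(1)=O(n\ell^4).
\]

The traceless part is $F_2=s^\top Js=v^\top Lv$, where $J_{il}=v^\top K^\circ_{il}v$ and $L=\sum_{i,l}s_is_lK^\circ_{il}$. Its gradient has norm at most $2\ell\norm{Js}+2\norm{Lv}$. Because the $K^\circ_{il}$ are traceless, $\E\norm{Js}^2\le n\E\frob J^2\le2n$. Each entry of $L$ is a quadratic form in $s$, so \eqref{eq:quad} gives $\frob{\E L}^2\le n\ell^4$ and $\E\frob{L-\E L}^2\le4\ell^4$. Hence
\[
\E\norm{Lv}^2\le2\frob{\E L}^2+8r\,\E\frob{L-\E L}^2+o(1)=O(n\ell^4).
\]
The Poincar\'e inequality yields $\Var F_2=O(n\ell^4)$. Thus $\omega^2=O(\log^6n)$, which proves \eqref{eq:Z2}.
\end{proof}

\section{Key lemmas for the threshold}\label{app:B}

\begin{lem}\label{lem:iid}
Fix $p\in(0,1/2]$ and $0<\rho<1-\sqrt{1-p}$. Include each entry of $[b]\times[b]$ in a mask independently with probability $p$. For large $b$, the mask is $\lceil\rho b\rceil$-rigid with probability at least $1-e^{-cb}$, where $c=c(p,\rho)>0$.
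\end{lem}

\begin{proof}
Let $s=\lceil\rho b\rceil$ and $d=s(2b-s)$. Choose constants $2\rho-\rho^2<p_0<p_1<p_2<p$, so that $d\le p_0b^2$ for large $b$.

Take $L,R\in\R^{b\times s}$ with algebraically independent entries. Each matrix entry is a linear functional on $T(L,R)$. For a mask $F$, let $\rk F$ be the dimension of the span of its functionals. This number is invariant under permutations of the rows and of the columns, and $F$ is $s$-rigid exactly when $\rk F=d$. Let $\Omega_t$ denote an independent mask of density $t$.

\emph{Step 1: $\Omega_{p_2}$ has nearly full rank.} Let $h(t)$ be the probability that entry $(1,1)$ lies in the span of $\Omega_t\setminus\{(1,1)\}$. This event is increasing. By Russo's formula and symmetry,
\[
\frac{\mathrm d}{\mathrm dt}\E\rk\Omega_t=b^2(1-h(t)).
\]
Integrating over $[0,p_1]$ gives $p_1(1-h(p_1))\le p_0$. So $h(p_1)\ge1-p_0/p_1>0$.

Let $\iota_e$ be the probability that entry $e$ is pivotal for the event. The indicator of $e$ has covariance $t(1-t)\iota_e$ with the indicator of the event. Bessel's inequality therefore gives $t(1-t)\sum_e\iota_e^2\le1/4$. The permutations that fix row $1$ and column $1$ preserve the event, and their orbits on the other entries have size at least $b-1$. Hence $\max_e\iota_e=O(b^{-1/2})$ for $t\in[p_1,p_2]$.

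Talagrand's inequality \cite[Corollary 1.2]{talagrand} states that, for any increasing event, $h'\ge c\,h(1-h)\log(1/\max_e\iota_e)$ with an absolute $c>0$. It follows that $h(p_2)\to1$, and so
\[
\E[d-\rk\Omega_{p_2}]=b^2\int_{p_2}^1(1-h(t))\,\mathrm dt=o(b^2).
\]
Changing one entry changes the rank by at most one. By the bounded differences inequality, for each fixed $\gamma>0$ we have $d-\rk\Omega_{p_2}\le\gamma b^2$, except with probability $e^{-cb^2}$.

\emph{Step 2: $\Omega_p$ spans almost every entry.} Define $\mu>0$ by $(1-p_2)e^{-\mu}=1-p$. We obtain $\Omega_p$ from $\Omega_{p_2}$ by adding a Poisson number, with mean $\mu b^2$, of independent uniform entries. Call an entry \emph{free} if it is outside the span of the current mask.

Let $\eta>0$ be a small constant, and take $\gamma=\mu\eta^2/4$ in Step 1. While more than $\eta^2b^2$ entries are free, each addition raises the rank with probability at least $\eta^2$. The rank can rise at most $\gamma b^2$ times. By Chernoff's bound, at most $\eta^2b^2$ entries are free at the end, except with probability $e^{-cb^2}$.

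\emph{Step 3: $\Omega_p$ spans every entry.} Let $F\supset\Omega_p$ be the set of entries that are not free. As $\rk F=\rk\Omega_p$, it suffices to show that $F$ is $s$-rigid. By Step 2 we can choose $b'=b-\lfloor\eta b\rfloor$ rows and $b'$ columns that each contain at most $\eta b$ free entries. Since $\rho<0.293$, we have $s/b'\le0.3$ for small $\eta$.

There is a matrix $O\in\R^{b'\times s}$ with orthonormal columns such that $\norm{O_I}^2\le0.4$ whenever $|I|\le\eta b$. To see this, choose $O$ uniformly at random. For a fixed unit vector $x$, we have $\norm{O^\top x}^2\le0.35$ except with probability $e^{-cb}$, where $c$ is absolute. For small $\eta$, a union bound over the sets $I$ and a $(1/20)$-net of each unit sphere of $\R^I$ proves the claim.

Suppose that $\Delta\in T(O,O)$ is supported on the free entries of the chosen submatrix. Write $\Delta=AO^\top+OB^\top$ with $O^\top A=0$, so that $\frob\Delta^2=\frob A^2+\frob B^2$. Restrict both terms to the free entries, and bound the first row by row and the second column by column. This gives
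\[
\frob\Delta\le\sqrt{0.4}\,(\frob A+\frob B)\le\sqrt{0.8}\,\frob\Delta,
\]
so $\Delta=0$. Thus $F$ is $s$-rigid on the submatrix.

Finally, $p>\rho$. So for small $\eta$, every row and column of $\Omega_p$ has at least $s+\eta b$ entries, except with probability $e^{-cb}$. We append the remaining rows and columns by (R3).
\end{proof}

\begin{lem}\label{lem:global}
Let $r<n$, and let a fixed mask $\Omega\subset[n]\times[n]$ be $r$-rigid and stay so when any one row is deleted. For almost all $L,R\in\R^{n\times r}$, the only matrix of rank at most $r$ that agrees with $LR^\top$ on $\Omega$ is $LR^\top$.
\end{lem}

\begin{proof}
Consider the polynomial map $\varphi(L,R)=(LR^\top)_\Omega$. The image of its differential at $(L,R)$ is $T(L,R)_\Omega$. Let $\mathcal V$ be the complex Zariski closure of the image of $\varphi$. By generic smoothness, for almost every real $(L,R)$, the point $\varphi(L,R)$ is a smooth point of $\mathcal V$, and the tangent space there is the complexification of $T(L,R)_\Omega$. Take such a pair. By (R1), we may assume that it is a witness for $\Omega$ and for all its row deletions.

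Suppose that $X=L'R'^\top$, with $L',R'\in\R^{n\times r}$, agrees with $LR^\top$ on $\Omega$. The differential of $\varphi$ at $(L',R')$ maps into the same tangent space of $\mathcal V$. Hence
\[
T(L',R')_\Omega\subset T(L,R)_\Omega.
\]

Let $w$ be a column of $R'$, and fix a row $i$. The matrix with $w^\top$ in row $i$ and zeros elsewhere belongs to $T(L',R')$. So it agrees on $\Omega$ with some $\Delta\in T(L,R)$. By rigidity after deleting row $i$, $\Delta$ vanishes outside that row. As in the proof of (R3), its $i$th row then has the form $(Ra_i)^\top$. Thus $w_j=(Ra_i)_j$ whenever $(i,j)\in\Omega$.

Let $A$ have rows $a_i^\top$, and let $x\ne0$ be a column of $L$. The matrix $xw^\top-\diag(x)AR^\top$ lies in $T(L,R)$ and vanishes on $\Omega$, so it is zero. Any row with $x_i\ne0$ now shows that $w=Ra_i$.

We have shown that every column of $R'$ lies in the column space of $R$. Therefore $X-LR^\top$ belongs to $T(L,R)$. It vanishes on $\Omega$, and so it is zero.
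\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 2023.
\bibitem{bhattacharya} S. Bhattacharya and S. Chatterjee. Matrix completion with data-dependent missingness probabilities. \emph{IEEE Transactions on Information Theory}, 2022.
\bibitem{blr} M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{Journal of Computer and System Sciences}, 1993.
\bibitem{candes} E. J. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics}, 2009.
\bibitem{chen} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 2015.
\bibitem{connelly} R. Connelly. Generic global rigidity. \emph{Discrete \& Computational Geometry}, 2005.
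\bibitem{ganti} R. Ganti, L. Balzano and R. Willett. Matrix completion under monotonic single index models. \emph{NeurIPS}, 2015.
\bibitem{gillis} N. Gillis, M. Porcelli and G. Seraghiti. An extrapolated and provably convergent algorithm for nonlinear matrix decomposition with the ReLU function. arXiv preprint, 2025.
\bibitem{jackson} B. Jackson, T. Jord\'an and S. Tanigawa. Unique low rank completability of partially filled matrices. \emph{Journal of Combinatorial Theory, Series B}, 2016.
\bibitem{jagatap} G. Jagatap and C. Hegde. Learning ReLU networks via alternating minimization. arXiv preprint, 2018.
\bibitem{jain} P. Jain, P. Netrapalli and S. Sanghavi. Low-rank matrix completion using alternating minimization. \emph{STOC}, 2013.
\bibitem{kiraly} F. J. Kir\'aly, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. \emph{Journal of Machine Learning Research}, 2015.
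\bibitem{kudekar} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke. Reed--Muller codes achieve capacity on erasure channels. \emph{IEEE Transactions on Information Theory}, 2017.
\bibitem{lew} A. Lew, E. Nevo, Y. Peled and O. E. Raz. Sharp threshold for rigidity of random graphs. \emph{Bulletin of the London Mathematical Society}, 2023.
\bibitem{lewis} A. S. Lewis and J. Malick. Alternating projections on manifolds. \emph{Mathematics of Operations Research}, 2008.
\bibitem{liu} H. Liu, P. Wang, L. Huang, Q. Qu and L. Balzano. Symmetric matrix completion with ReLU sampling. \emph{ICML}, 2024.
\bibitem{mazumdar} A. Mazumdar and A. S. Rawat. Representation learning and recovery in the ReLU model. arXiv preprint, 2018.
\bibitem{naik} R. Naik, N. Trivedi, D. A. Tarzanagh and L. Balzano. Truncated matrix completion: an empirical study. \emph{EUSIPCO}, 2022.
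\bibitem{saul} L. K. Saul. A nonlinear matrix decomposition for mining the zeros of sparse data. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
\bibitem{seraghiti} G. Seraghiti, A. Awari, A. Vandaele, M. Porcelli and N. Gillis. Accelerated algorithms for nonlinear matrix decomposition with the ReLU function. \emph{MLSP}, 2023.
\bibitem{singer} A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 2010.
\bibitem{stewart} G. W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem{talagrand} M. Talagrand. On Russo's approximate zero-one law. \emph{Annals of Probability}, 1994.
\bibitem{teshima} T. Teshima, M. Xu, I. Sato and M. Sugiyama. Clipped matrix completion: a remedy for ceiling effects. \emph{AAAI}, 2019.
\bibitem{troppintro} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.
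\bibitem{troppcomp} J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
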